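\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{Exponentially slow examples and the worst-case rate of the block Gibbs and Haar PX-DA samplers for probit linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Roy gave conditions under which a block Gibbs sampler and a Haar PX-DA algorithm for probit linear mixed models are geometrically ergodic. We show that, under these conditions, the rate can be exponentially close to one in the sample size $n$, even when the model is correct. The cause is the likelihood. Take a random intercept model with one covariate and any true parameter with nonzero slope. By choosing the design, the expected profile log-likelihood of the random effect standard deviation can be made to approximate, up to scale and on a compact interval, any continuous curve that peaks at the true value. We deduce that, for suitable designs with bounded cluster sizes and covariates of order at most $\log n$, data from the model satisfy Wang and Roy's conditions with probability tending to one, while both spectral gaps are $e^{-\Theta(n)}$. From a start at a wrong variance, exponential time is also needed by every sampler whose steps each hold fixed the coefficients, the random effects, the precision or the direction of the latent data. Finally, for indicator random effect designs with fixed numbers of coefficients and variance components, a fixed prior and a polynomially bounded condition number, Wang and Roy's conditions imply that both gaps are at least $2^{-n-O(\sqrt n)}$. An example shows that the base $2$ is optimal.
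\end{abstract}

\noindent\textbf{\textit{key words:}} Convergence complexity, Data augmentation, GLMM, Haar PX-DA algorithm, Local maxima, Poincar\'e inequality, Spectral gap

\section{Introduction}
\label{sec:intro}

The probit linear mixed model is a standard description of grouped binary data. It generates responses $y_i=1\{v_i>0\}$, $i=1,\dots,n$, from latent variables
\begin{equation}
\label{eq:model}
v\mid\beta,u\sim N(X\beta+Zu,I_n),\qquad u_j\mid\tau\overset{\rm ind}{\sim}N(0,\tau_j^{-1}I_{q_j}),\quad j=1,\dots,r.
\end{equation}
Here $\beta\in\R^p$ and $u=(u_1^T,\dots,u_r^T)^T\in\R^q$. Throughout, $X$ contains an intercept column and $Z=(Z_1,\dots,Z_r)$, where $Z_j$ is the indicator matrix of a factor with $q_j$ levels. The prior is flat in $\beta$ and proportional to $\prod_j\tau_j^{a_j-1}e^{-b_j\tau_j}$ in $\tau$. We write $W=(X,Z)$, with rows $w_i^T$, and $\eta=(\beta^T,u^T)^T$. The symbols $\Phi$ and $\phi$ denote the standard normal distribution function and density.

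\citet{wang2018} studied two samplers for the posterior distribution. One is a two-block Gibbs sampler based on the data augmentation of \citet{albert1993}. The other is a Haar parameter expanded (PX-DA) version of it \citep{liuwu1999,hobert2008}. Combining the methods of \citet{roy2007} for probit regression and of \citet{roman2012} for Gaussian mixed models, they proved that both are geometrically ergodic under the following conditions, which we give in an equivalent form:
\begin{enumerate}[label=(B\arabic*)]
\item for each $j$, either $b_j>0$, or $a_j<b_j=0$ and $q_j\ge2$;
\item $2a_j+q_j-1>0$ for each $j$;
\item $W$ has rank $p+q-r$;
\item $\sum_ie_i(1-2y_i)w_i=0$ for some $e_1,\dots,e_n>0$.
\end{enumerate}
Their Theorem 3 also requires an inequality involving traces and gamma functions. When $r=1$ and (B3) holds, that inequality is satisfied as soon as $q+2a_1>3$. The theorem gives no bound on the rate, and we ask what bound could be true.

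Results for neighbouring models are encouraging. For probit regression with fixed $p$ and data from the model, \citet{qin2019} showed under mild assumptions that the rate stays bounded away from one as $n$ grows. With a fixed Gaussian prior, \citet{lee2024} and \citet{ascolani2025} obtained polynomial mixing bounds that hold for all responses. For a class of two-level hierarchical models and data from the model, \citet{ascolani2024} proved that Gibbs samplers mix in a bounded number of steps from warm starts. They note that their method does not control the spectral gap. The lower bounds we know for the Albert--Chib sampler are polynomial in $n$ and concern imbalanced data \citep{johndrow2019,ascolani2025}. A Gaussian mixed model can have a bimodal posterior for particular data and priors \citep{liuhodges2003}, but its expected log-likelihood under the true model has no false peak (Remark~\ref{rem:gauss}).

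The first result of this article is that the probit mixed model has no such protection. With one covariate and one random intercept, the expected profile log-likelihood can take essentially any shape on a compact interval. False maxima of a population likelihood are known for Gaussian mixtures \citep{jin2016}. We know of no earlier example for the random intercept probit model.

The second result turns this into a lower bound. For suitable designs and data drawn from the model, Wang and Roy's conditions hold with probability tending to one, and yet both of their samplers have exponentially small spectral gaps. The corresponding bound on the mixing time applies to every other way of blocking $(\beta,u,\tau,v)$, and to the two further Haar algorithms that Wang and Roy mention and set aside.

The third result determines the worst case. Fix $p$, $r$ and the prior. Under (B1)--(B4) and a polynomial bound on a condition number, both gaps are at least $2^{-n-O(\sqrt n)}$. For $p=2$ and $r=1$ they can be $2^{-n+o(n)}$.

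Section~\ref{sec:shape} treats the likelihood, and section~\ref{sec:samplers} describes the samplers. Section~\ref{sec:typical} gives the lower bound for data from the model, and section~\ref{sec:worst} gives the worst-case rate. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Shape of the profile likelihood}
\label{sec:shape}

Our examples have $p=2$ and $r=1$. There are $q$ clusters, and an observation with covariate $x$ in cluster $i$ has success probability $\Phi(\beta_0+\beta_1x+u_i)$. For this model we drop the subscripts on $a_1$, $b_1$, $\tau_1$ and put
\[
\sigma=\tau^{-1/2},\qquad s=\sqrt{1+\sigma^2},\qquad\theta=(\beta_0,\beta_1,\sigma).
\]
A star marks the true value.

A \emph{cluster type} is a finite, possibly empty, list $\mathbf x=(x_1,\dots,x_m)$ of covariate values. The responses in such a cluster have the law
\[
P_{\mathbf x,\theta}(y)=\int\prod_{j=1}^m\Phi\big((2y_j-1)(\beta_0+\beta_1x_j+\sigma z)\big)\,\phi(z)\,dz,\qquad y\in\{0,1\}^m.
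\]
A \emph{design} $\omega$ is a probability distribution on finitely many types. Define
\[
D_{\mathbf x}(\theta)=\sum_yP_{\mathbf x,\theta^*}(y)\log\frac{P_{\mathbf x,\theta^*}(y)}{P_{\mathbf x,\theta}(y)},\qquad
D_\omega=\sum_{\mathbf x}\omega(\mathbf x)D_{\mathbf x},\qquad
F_\omega(\sigma)=\inf_\beta D_\omega(\beta,\sigma).
\]
Up to an additive constant, $-D_\omega$ is the expected log-likelihood per cluster and $-F_\omega$ is its profile in $\sigma$. Clearly $F_\omega\ge0$ and $F_\omega(\sigma^*)=0$. Up to scale and uniform approximation, there is no other restriction.

\begin{theorem}
\label{thm:shape}
Fix $\theta^*$ with $\beta_1^*\ne0$, and a compact interval $I\subset(0,\infty)$ containing $\sigma^*$. Let $f:I\to[0,\infty)$ be continuous with $f(\sigma^*)=0$, and let $\varepsilon>0$. There are a design $\omega$ and a constant $c>0$ such that
\[
\sup_{\sigma\in I}\big|c^{-1}F_\omega(\sigma)-f(\sigma)\big|\le\varepsilon .
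\]
The design identifies $\theta^*$, in the sense that $D_\omega(\theta_k)\to0$ implies $\theta_k\to\theta^*$.
\end{theorem}

Appendix~\ref{app:shape} contains the proof, which uses three kinds of cluster. Single observations determine a linear function of $\beta$ divided by $s$. Large clusters with a varying covariate determine $\beta_1$ itself. Together they confine $\theta$ to a curve indexed by $\sigma$. Clusters of the third kind are large and almost always contain only zeros. Along the curve, their chance of containing a one has a sharp peak at a value of $\sigma$ that we are free to choose. Mixtures of these peaks approximate $f$.

\begin{remark}
\label{rem:gauss}
Neither parent of the model behaves in this way. The log-likelihood of probit regression is concave. If $v$ were observed, the infimum over $\beta$ would be attained at $\beta^*$, and a cluster of size $m$ would contribute $(R-1-\log R)/2$ to the profile, where $R=(1+m\sigma^{*2})/(1+m\sigma^2)$. This is monotone on each side of $\sigma^*$.
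\end{remark}

\section{Samplers built from partial updates}
\label{sec:samplers}

Let $\Omega(\tau)=\oplus_j\tau_jI_{q_j}$ and $\Sigma=W^TW+\big(0\oplus\Omega(\tau)\big)$. One iteration of the block Gibbs sampler has two steps.
\begin{enumerate}
\item Draw $(v,\tau)$ from $\pi(v,\tau\mid\eta,y)$, a product of truncated normal and gamma laws.
\item Draw $\eta$ from $\pi(\eta\mid v,\tau,y)=N(\Sigma^{-1}W^Tv,\Sigma^{-1})$.
\end{enumerate}
Between these steps, the Haar PX-DA algorithm replaces $v$ by $gv$. Here $g^2$ is gamma distributed with shape $n/2$ and rate $v^T(I-W\Sigma^{-1}W^T)v/2$. This move preserves $\pi(v,\tau\mid y)$.

Let $K$ and $K^*$ be the Markov operators of the two $\eta$-chains, acting on square integrable functions with mean zero. Put $\gap(K)=1-\|K\|$, and likewise for $K^*$. Both operators are self-adjoint, and
\begin{equation}
\label{eq:gap}
\gap(K^*)\ge\gap(K)=\inf_f\frac{E\Var(f(\eta)\mid v,\tau)}{\Var f(\eta)},
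\end{equation}
with moments taken under the posterior \citep{liu1994,hobert2008}. For a reversible chain, a geometric rate of convergence in total variation cannot be smaller than the operator norm \citep{roberts2001}.

Let $S$ be a set of values of $\eta$, and $S'$ a set of values of $\tau$. In a stationary transition $\eta\to\eta'$ of either chain, both $(\eta,\tau)$ and $(\eta',\tau)$ have the posterior law. Taking $1_S$ as a test function in the Dirichlet form therefore gives the bottleneck bound
\begin{equation}
\label{eq:bottle}
\gap(K^*)\le\frac{P\{1_S(\eta)\ne1_S(\eta')\}}{2\,\pi(S\mid y)\,\pi(S^c\mid y)}\le\frac{\pi\{1_S(\eta)\ne1_{S'}(\tau)\mid y\}}{\pi(S\mid y)\,\pi(S^c\mid y)} .
\end{equation}

Our bound on mixing times covers a much larger class of samplers.

\begin{definition}
A \emph{partial update} is a Markov kernel for $(\beta,u,\tau,v)$ that preserves the joint posterior and, in each transition, leaves at least one of $\beta$, $u$, $\tau$ and $v/\|v\|$ unchanged.
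\end{definition}

An iteration of the block Gibbs sampler consists of two partial updates. So does an iteration of the Haar PX-DA algorithm, if the rescaling is grouped with step 2. The same holds for the Haar algorithms based on the actions $(v,g\tau)$ and $(gv,g\tau)$, which Wang and Roy set aside as hard to simulate. Other partial updates are the steps of the unblocked Gibbs sampler, an exact draw of $(\beta,u,v)$ given $\tau$, an exact draw of $(u,\tau,v)$ given $\beta$, and the noncentred update of $\tau$ used in interweaving \citep{yu2011}.

\section{Slow convergence for data from the model}
\label{sec:typical}

Condition (B4) forces every cluster to contain both responses. Under a fixed design this eventually fails as $q$ grows. To stay within Wang and Roy's conditions, we add to every cluster two observations at $x=\log q$ and $x=-\log q$, which we call \emph{anchors}.

By a \emph{sample from $(\omega,\theta^*)$} we mean the following. There are $q$ clusters with types in the support of $\omega$, and the proportion of type $\mathbf x$ tends to $\omega(\mathbf x)$ as $q\to\infty$. Each cluster receives its two anchors. All responses, including those of the anchors, are drawn from the model with parameter $\theta^*$. Cluster sizes are bounded, so $n$ is of order $q$.

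\begin{theorem}
\label{thm:typical}
Fix $\theta^*$ with $\beta_1^*\ne0$, a compact interval $I\subset(0,\infty)$, and an open interval $U$ with $\sigma^*\in U\subset I$. There are a design $\omega$ and a constant $c>0$ with the following property. Fix a prior with $b>0$ or $a<b=0$, and an interval $J\subset I\setminus U$ of positive length. For a sample from $(\omega,\theta^*)$, the following statements hold with probability tending to one as $q\to\infty$.
\begin{enumerate}[label=(\arabic*)]
\item Conditions (B1)--(B4) hold and $q+2a>3$, so both chains are geometrically ergodic.
\item $\gap(K)\le\gap(K^*)\le e^{-cn}$.
\item Start from the joint posterior conditioned on $\sigma\in J$, and apply any sequence of at most $e^{cn}$ partial updates. Then the total variation distance between the law of $\sigma$ and its posterior is at least $1-e^{-cn}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:typical} contains the proof.

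\begin{remark}
The interval $I$ may be as wide, and $U$ as narrow, as we please, and one design serves for all $J$. The initial state is in exact equilibrium given $\sigma$. Thus a perfect burn-in at a fixed variance does not help unless that variance was nearly correct already.
\end{remark}

\section{The worst-case spectral gap}
\label{sec:worst}

We return to general $p$ and $r$. Let $P_X$ be the projection onto the column space of $X$, and define
\[
\lambda_1=\min_{\eta:\,W\eta\ne0}\frac{\sum_i\{(1-2y_i)w_i^T\eta\}_+^2}{\|W\eta\|^2}.
\]
The numerator collects the linear predictors that have the wrong sign. Under (B4) it vanishes only if $W\eta=0$, so $0<\lambda_1\le1$. The number $1-\lambda_1$ is the drift coefficient introduced by \citet{roy2007}. Let $\lambda_2$ be the smallest positive eigenvalue of $Z^T(I-P_X)Z$, or $1$ if this matrix is zero. Our condition number is
\[
\Lambda=\max\{n,\,1/\lambda_1,\,1/\lambda_2\}.
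\]

\begin{theorem}
\label{thm:general}
There is a constant $C$, depending only on $p$, $r$ and the $(a_j,b_j)$, such that under (B1)--(B4)
\[
\gap(K^*)\ge\gap(K)\ge2^{-n}e^{-C\sqrt n}\Lambda^{-C}.
\]
\end{theorem}

Appendix~\ref{app:general} contains the proof. The factor $2^{-n}$ appears because shrinking all linear predictors by a common factor at most halves the likelihood of each observation. The next theorem shows that the sampler can be forced to pay this price in full.

\begin{theorem}
\label{thm:worst}
Fix a prior with $b>0$ or $a<b=0$. For every large $n$ there is a data set with $p=2$, $r=1$ and $\Lambda\le n^6$ that satisfies (B1)--(B4) and $q+2a>3$, and for which
\[
\gap(K)\le\gap(K^*)\le2^{-n+o(n)} .
\]
\end{theorem}

Appendix~\ref{app:worst} contains the construction. In the setting of Theorem~\ref{thm:typical} we show that $\Lambda\le n^2$ with probability tending to one. Theorem~\ref{thm:general} therefore matches both examples.

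\begin{corollary}
For the data sets of Theorem~\ref{thm:worst}, both gaps equal $2^{-n+o(n)}$. For the samples of Theorem~\ref{thm:typical}, with probability tending to one, both gaps lie between $2^{-n-O(\sqrt n)}$ and $e^{-cn}$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

Wang and Roy's theorem can be made quantitative, but their conditions cannot give a subexponential bound on the relaxation time. This remains so if one also assumes that the model is correct and identified. Blocking and Haar rescaling leave the worst-case exponent at $n\log2$ for their two samplers, and no further step of either kind removes the obstruction in Theorem~\ref{thm:typical}.

The designs in Theorems~\ref{thm:shape} and~\ref{thm:typical} are built for the purpose and depend on $\theta^*$. Their cluster sizes do not grow with $n$ but are very large, and the constants $c$ are very small. We make no claim about designs met in practice. The obstruction is also specific to partial updates, since a method that moves $(\beta,\sigma)$ jointly with $(u,v)$ integrated out is not covered. The starts in Theorem~\ref{thm:typical} are not warm, so the theorem is compatible with bounds of the type proved by \citet{ascolani2024}. It would be useful to know whether small clusters, or covariates in a moderate range, exclude false maxima.

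\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendices}

\subsection{Proof of Theorem \ref{thm:shape}}
\label{app:shape}

We prove a slightly stronger statement, which is needed in Appendix~\ref{app:typical}.

\begin{proposition}
\label{prop}
In the setting of Theorem~\ref{thm:shape}, let $\delta>0$. There are a design $\omega$, a constant $c>0$ and a linear function $s_\beta$ of $\beta$ such that:
\begin{enumerate}[label=(\alph*)]
\item $D_\omega(\beta,\sigma)\ge c\{f(\sigma)-\varepsilon\}$ for all $\beta$ and all $\sigma\in I$;
\item for each $\sigma\in I$ there is $\beta_0$ with $D_\omega(\beta_0,\beta_1^*,\sigma)\le c\{f(\sigma)+\varepsilon\}$;
\item $D_\omega(\theta)\ge c$ for every $\theta\in\R^2\times(0,\infty)$ with $s_\beta/s\notin[e^{-\delta},e^{\delta}]$;
\item $\omega$ gives positive weight to a type containing each of the values $0$ and $1$ at least twice.
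\end{enumerate}
\end{proposition}

Parts (a) and (b) give the approximation in Theorem~\ref{thm:shape}. For identification, suppose $D_\omega(\theta_k)\to0$. By Pinsker's inequality, the law of the responses in the type of (d) converges to its true value. The marginal probabilities show that $\beta_0/s$ and $(\beta_0+\beta_1)/s$ converge to their true values. The probability of two ones at $x=0$ is a bivariate normal orthant probability with thresholds $\beta_0/s$ and correlation $\sigma^2/s^2$. It is jointly continuous, and strictly increasing in the correlation on $[0,1]$. Hence $\sigma_k\to\sigma^*$, and so $\theta_k\to\theta^*$.

\begin{proof}[Proof of Proposition~\ref{prop}]
It suffices to obtain (a) and (b) with $5\varepsilon$ in place of $\varepsilon$. Below, $C$ denotes constants that depend only on $I$.

\medskip\noindent\textbf{Step 1: a curve through $\theta^*$.}
For $A\ge1$, to be chosen, put
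\[
x_0=-\frac{As^*+\beta_0^*}{\beta_1^*},\qquad s_\beta=-\frac{\beta_0+x_0\beta_1}{A},\qquad
\theta_A(\sigma)=(-As-x_0\beta_1^*,\ \beta_1^*,\ \sigma).
\]
The curve $\theta_A$ is the set where $\beta_1=\beta_1^*$ and $s_\beta=s$. It satisfies $\theta_A(\sigma^*)=\theta^*$.

\medskip\noindent\textbf{Step 2: one peak.}
For $\kappa\in(0,1)$ and $m\ge2$, let the type $\mathbf x(\kappa,m)$ consist of $m$ copies of
\[
x_0+\big(A\kappa-\sqrt{2\log m}\big)/\beta_1^* .
\]
Define $\zeta=(s-\kappa)/\sigma$ and $\nu=\nu(\sigma,\kappa)=\Phi(-A\zeta)$, and let $\nu^*=\nu(\sigma^*,\kappa)$. For $\sigma\in I$ we have $1/C\le\zeta\le C$. We claim that, for fixed $A$ and $\kappa$,
\begin{equation}
\label{eq:probe}
\big|D_{\mathbf x(\kappa,m)}(\theta_A(\sigma))-\nu\big|\le C(\nu^2+A^2\nu^*)+o(1)
\end{equation}
as $m\to\infty$, uniformly in $\sigma\in I$.

Under $\theta_A(\sigma)$, all $m$ linear predictors equal $T-\sqrt{2\log m}$, where $T\sim N(-A\sigma\zeta,\sigma^2)$. The conditional law of the response vector $Y$ given $T$ does not depend on $\sigma$. Also $Y\ne0$ exactly when $T+\xi_m>0$, where $\xi_m$ is the maximum of the $m$ standard normal errors minus $\sqrt{2\log m}$. Since $\xi_m\to0$ in probability,
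\[
\nu_m:=P(Y\ne0)=E\,\Phi(-A\zeta+\xi_m/\sigma)\longrightarrow\nu
\]
uniformly on $I$. Write $\nu_m^*$ for the value at $\sigma^*$.

The pattern $y=0$ contributes $(1-\nu_m^*)\log\{(1-\nu_m^*)/(1-\nu_m)\}$ to the divergence. Because $\nu,\nu^*\le1/2$, the limit of this term differs from $\nu$ by at most $C(\nu^2+\nu^*)$.

Let $R_m$ be the contribution of the other patterns. The log-sum inequality gives
\[
R_m\ge\nu_m^*\log(\nu_m^*/\nu_m)\ge\nu_m^*\log\nu_m^*\longrightarrow\nu^*\log\nu^*\ge-CA^2\nu^* .
\]
Let $h$ and $h^*$ be the densities of $T$ under $\theta_A(\sigma)$ and $\theta^*$. Then
\[
\log\frac{h^*(T)}{h(T)}\le\log\frac{\sigma}{\sigma^*}+\frac{(T+A\sigma\zeta)^2}{2\sigma^2}\le C(A^2+T^2).
\]
For each $y\ne0$, apply the log-sum inequality to the integral over $T$. Summing over $y$ gives
\[
R_m\le E^*\Big[1\{Y\ne0\}\log\frac{h^*(T)}{h(T)}\Big]\le C\,E^*\big[1\{T+\xi_m>0\}(A^2+T^2)\big].
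\]
The last expectation tends to $\nu^*\{A^2+E^*(T^2\mid T>0)\}$. As $T$ has negative mean, its law given $T>0$ is stochastically smaller than the half-normal law with scale $\sigma^*$. So $E^*(T^2\mid T>0)\le\sigma^{*2}$, and \eqref{eq:probe} follows.

\medskip\noindent\textbf{Step 3: mixing the peaks.}
Put $k=1/s$ and $\rho=\sigma/s=\sqrt{1-k^2}$. Then $\zeta=(1-\kappa k)/\rho$, and hence
\begin{equation}
\label{eq:zeta}
\zeta^2=1-\kappa^2+\frac{(\kappa-k)^2}{\rho^2}.
\end{equation}
Since $f(\sigma^*)=0$, there is a continuous $\tilde f\ge0$ with compact support in $(0,1)\setminus\{1/s^*\}$ such that $|\tilde f(k)-f(\sigma)|\le\varepsilon$ on $I$. Define the weight
\[
w(\kappa)=A^2e^{A^2(1-\kappa^2)/2}\tilde f(\kappa).
\]
By \eqref{eq:zeta} and the expansion of Mills' ratio, uniformly in $\sigma\in I$ and $\kappa\in(0,1)$,
\begin{equation}
\label{eq:kernel}
w(\kappa)\,\nu(\sigma,\kappa)=\{1+O(A^{-2})\}\,\tilde f(\kappa)\,\frac{\rho}{\zeta}\cdot\frac A\rho\,\phi\Big(\frac{A(\kappa-k)}{\rho}\Big).
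\end{equation}
The last factor is the $N(k,\rho^2/A^2)$ density in $\kappa$, and $\rho/\zeta=1$ at $\kappa=k$. Thus $\int w\nu\,d\kappa\to\tilde f(k)$ uniformly on $I$ as $A\to\infty$.

The error terms of \eqref{eq:probe} vanish in the same limit. First, $\int w\nu^2\,d\kappa\to0$ uniformly because $\sup\nu\to0$. Second, $\tilde f$ vanishes near $1/s^*$, so \eqref{eq:kernel} shows that $\int w\nu^*\,d\kappa$ is exponentially small in $A^2$.

Now fix $A$ large, then replace the integrals by a fine Riemann sum, and finally fix $m$ large. By \eqref{eq:probe} we obtain a finite sum $G=\sum_lw_lD_{\mathbf x(\kappa_l,m)}$, with $w_l\ge0$, such that
\begin{equation}
\label{eq:G}
|G(\theta_A(\sigma))-f(\sigma)|\le4\varepsilon\qquad(\sigma\in I).
\end{equation}

\medskip\noindent\textbf{Step 4: confining $\theta$ to the curve.}
The function $G$ is nonnegative and continuous. Choose $\delta_1>0$ so small that $[1-\delta_1,1+\delta_1]\subset[e^{-\delta},e^\delta]$ and
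\begin{equation}
\label{eq:near}
G(\theta)\ge f(\sigma)-5\varepsilon\quad\text{if }\ \sigma\in I,\ \ |s_\beta/s-1|\le\delta_1,\ \ |\beta_1-\beta_1^*|\le\delta_1 .
\end{equation}
Put $B=1+\max f$.

Let $\mathbf x'=(x_0)$. Its success probability is $\Phi(-As_\beta/s)$. So $D_{\mathbf x'}$ vanishes on the curve and is bounded away from zero where $|s_\beta/s-1|\ge\delta_1$. Choose $w'$ with $w'D_{\mathbf x'}\ge B$ on that set.

Let $\mathbf x''$ consist of $M\ge2$ zeros and $M$ ones. On the curve $\beta_1=\beta_1^*$, so the data processing inequality bounds $D_{\mathbf x''}$ by the divergence between the two normal laws of $\beta_0+u_i$. For $\sigma\in I$ this is at most some $C_1>0$ that does not depend on $M$. Put $w''=\varepsilon/C_1$.

Consider the compact arc $\mathcal A=\{(\Phi(\alpha),\Phi(\alpha+\beta_1^*)):|\alpha|\le1\}$. Since $\Phi^{-1}$ is continuous on $(0,1)$, there is $d>0$ such that $(\Phi(\alpha),\Phi(\alpha+\beta_1))$ has sup-norm distance at least $2d$ from $\mathcal A$ whenever $\alpha\in\R$ and $|\beta_1-\beta_1^*|\ge\delta_1$. Let $E$ be the event that the pair of success proportions at $x=0$ and $x=1$ lies within $d$ of $\mathcal A$. Hoeffding's inequality, applied given $u_i$, yields
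\[
P_{\theta^*}(E)\ge P_{\theta^*}(|\beta_0^*+u_i|\le1)\,(1-4e^{-2Md^2}),\qquad
P_\theta(E)\le4e^{-2Md^2}\ \text{ if }|\beta_1-\beta_1^*|\ge\delta_1 .
\]
Also $D_{\mathbf x''}(\theta)\ge-P_{\theta^*}(E)\log P_\theta(E)-\log2$. We can therefore fix $M$ so that $w''D_{\mathbf x''}\ge B$ whenever $|\beta_1-\beta_1^*|\ge\delta_1$.

Let $1/c=\sum_lw_l+w'+w''$, and let $\omega$ be the design with
\[
D_\omega=c\,(G+w'D_{\mathbf x'}+w''D_{\mathbf x''}).
\]
Part (a) follows from \eqref{eq:near} and the two lower bounds by $B$. Part (b) follows from \eqref{eq:G} and the choice of $w''$. Parts (c) and (d) are provided by $\mathbf x'$ and $\mathbf x''$.
\end{proof}

\subsection{Two lemmas}
\label{app:lemmas}

Call a cluster \emph{doubly mixed} if it contains both responses at $x=0$ and both responses at $x=1$.

\begin{lemma}
\label{lem:cond}
In the model of section~\ref{sec:shape}, suppose that all covariates satisfy $|x|\le\bar x$, that every cluster contains both responses, and that some cluster is doubly mixed. Then (B3) and (B4) hold, and $\Lambda\le n(1+4\bar x)^2$.
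\end{lemma}

\begin{proof}
Fix $\eta$. Put $\alpha_i=\beta_0+u_i$, and let $d^2$ be the numerator in the definition of $\lambda_1$. In the doubly mixed cluster, $|\alpha_i|\le d$ and $|\alpha_i+\beta_1|\le d$. Hence $|\beta_1|\le2d$. Every cluster has covariates $x,x'$ with $\alpha_i+\beta_1x\ge-d$ and $\alpha_i+\beta_1x'\le d$. Hence $|\alpha_i|\le(1+2\bar x)d$ for all $i$.

It follows that $\|W\eta\|^2\le n(1+4\bar x)^2d^2$, which bounds $1/\lambda_1$. If $d=0$, then $\beta_1$ and all the $\alpha_i$ vanish. This gives (B3), and it gives (B4) by Stiemke's theorem of the alternative. Finally $d\le\|W\eta\|$, so
\[
\sum_i(u_i-\bar u)^2\le\sum_i\alpha_i^2\le n(1+2\bar x)^2\|W\eta\|^2 .
\]
The minimum of $\|W\eta\|^2$ over $\beta$ is $u^TZ^T(I-P_X)Zu$, which vanishes for constant $u$. This bounds $1/\lambda_2$.
\end{proof}

The next lemma combines a path argument in the style of \citet{holley1989} with the Lyapunov method of \citet{bakry2008}. Positive parts of vectors are taken coordinatewise.

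\begin{lemma}
\label{lem:poinc}
Let $g$ be a positive $C^1$ probability density on $\R^r$. Let $0<c\le1$, $\ell>4r/c$, $G\ge1$, $R\ge1$ and $B=[0,\ell]^r$. Assume that
\begin{enumerate}[label=(\roman*)]
\item for each $j$, $\partial_j\log g\ge c$ where $t_j\le2r/c$, and $\partial_j\log g\le-c$ where $t_j\ge\ell-2r/c$;
\item $\sum_j|\partial_j\log g|\le G$ on $B$;
\item $g(t)\le R\,g((t-\rho\one)_+)$ for $t\in B$ and $0\le\rho\le\ell$.
\end{enumerate}
Then every bounded $C^1$ function $h$ satisfies
\[
\Var_g(h)\le16r\big\{c^{-2}+e\ell^2R(G\ell)^r\big\}\,\mathcal E,\qquad\mathcal E=\int\|\nabla h\|^2g .
\]
\end{lemma}

\begin{proof}
Put $\delta=1/(G\ell)$ and $\gamma_\rho(t)=(1-\delta)(t-\rho\one)_++\delta t$. For $t\in B$, the path $\rho\mapsto\gamma_\rho(t)$, $0\le\rho\le\ell$, runs from $t$ to $\delta t$ at speed at most $\sqrt r$. Each $\gamma_\rho$ maps $B$ injectively into $B$, with Jacobian at least $\delta^r$. The point $\gamma_\rho(t)$ is within $1/G$ of $(t-\rho\one)_+$ in every coordinate, so (ii) and (iii) give $g(t)\le eR\,g(\gamma_\rho(t))$. By Cauchy--Schwarz and a change of variables,
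\[
\int_B\{h(t)-h(\delta t)\}^2g(t)\,dt\le er\ell^2R\,\delta^{-r}\mathcal E .
\]
Let $\bar h$ be the Lebesgue average of $h$ over the cube $\delta B$. We have $g\le Rg(0)$ on $B$ and $g(0)\le eg$ on $\delta B$. The Poincar\'e inequality for a cube then gives
\[
\int_B\{h(\delta t)-\bar h\}^2g(t)\,dt\le e\ell^2R\,\delta^{-r}\mathcal E .
\]
With $h_0=h-\bar h$, we conclude that $\int_Bh_0^2g\le4er\ell^2R\,\delta^{-r}\mathcal E$.

Let $\chi$ equal $-1$ on $(-\infty,0]$, $0$ on $[2r/c,\ell-2r/c]$ and $1$ on $[\ell,\infty)$, and be linear in between. By (i), $g$ tends to zero along each coordinate line. Integration by parts gives
\[
\int h_0^2\sum_j\{-\chi(t_j)\partial_j\log g-\chi'(t_j)\}\,g=2\int h_0\sum_j\chi(t_j)\,\partial_jh\;g\le\frac c4\int h_0^2g+\frac{4r}c\,\mathcal E .
\]
The $j$th term in braces is at least $c|\chi(t_j)|-c/(2r)$. The sum is therefore at least $c/2$ outside $B$ and at least $-c/2$ on $B$. Hence $\int h_0^2g\le4\int_Bh_0^2g+16rc^{-2}\mathcal E$, and the lemma follows.
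\end{proof}

We also record two facts about the model of section~\ref{sec:shape}. The function $\psi(z)=\Phi(z)\Phi(-z)$ satisfies $\psi(z)\le e^{-z^2/2}$, so
\begin{equation}
\label{eq:psi}
\int\psi(\mu+\sigma z)\,\phi(z)\,dz\le s^{-1}e^{-\mu^2/(2s^2)} .
\end{equation}
The prior on $\sigma$ is $\pi(d\sigma)=\sigma^{-2a-1}e^{-b/\sigma^2}d\sigma$. If $b>0$ or $a<b=0$, there is an integer $k_0\ge1$ with
\begin{equation}
\label{eq:k0}
\int s^{-k_0}\,\pi(d\sigma)<\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:typical}}
\label{app:typical}

\noindent\textbf{Step 1: the design.}
In this appendix put $t=\log s$. Choose $0<\delta<t^*/5$ so that $|t-t^*|\le5\delta$ implies $\sigma\in U$. We prove the theorem for every interval $J\subset I$ of positive length on which $|t-t^*|>4\delta$. Such intervals exist, and they include those in the statement.

Take a continuous $f:I\to[0,1]$ that equals $1$ where $\delta\le|t-t^*|\le3\delta$, and equals $0$ at $\sigma^*$ and where $|t-t^*|\ge4\delta$. Apply Proposition~\ref{prop} with this $f$, this $\delta$ and $\varepsilon=1/10$. Let $\omega_0$, $c_0$ and $s_\beta$ be the result.

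Let $\omega$ give weight $1-\gamma$ to the empty type and distribute weight $\gamma$ according to $\omega_0$. The number $\gamma\in(0,1/3]$ is fixed in Step 3. Write $D=D_\omega$ and
\[
H=-\sum_{\mathbf x,y}\omega(\mathbf x)P_{\mathbf x,\theta^*}(y)\log P_{\mathbf x,\theta^*}(y).
\]
Then $D=\gamma D_{\omega_0}$ and $H=\gamma H_0$, where $H_0$ does not depend on $\gamma$. Thus $\omega$ satisfies Proposition~\ref{prop} with the constant $c_1=\gamma c_0$.

\medskip\noindent\textbf{Step 2: the posterior of $\theta$.}
Call an anchor at $x$ \emph{regular} if its response is $1\{x\beta_1^*>0\}$. The probability that some anchor is not regular is at most
\[
2q\,\Phi\big(-(|\beta_1^*|\log q-|\beta_0^*|)/s^*\big)\longrightarrow0 .
\]
Let $N_{\mathbf x,y}$ count the clusters of type $\mathbf x$ whose responses, without the anchors, form the pattern $y$. By the law of large numbers, with probability tending to one all anchors are regular and
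\[
N_{\mathbf x,y}=\{1+o(1)\}\,q\,\omega(\mathbf x)P_{\mathbf x,\theta^*}(y)\quad\text{for all }\mathbf x,y .
\]
We work on this event, with $q$ large. By Proposition~\ref{prop}(d), the number of doubly mixed clusters tends to infinity. Lemma~\ref{lem:cond}, with $\bar x=\log q$, then gives part (1) and the bound $\Lambda\le n^2$.

Let $L(\theta)$ be the likelihood. Set aside $k_0+1$ doubly mixed clusters, and let $L_0(\theta)$ be their likelihood without the anchors. Each of them contributes at most $\int\psi(\beta_0+\sigma z)\psi(\beta_0+\beta_1+\sigma z)\phi(z)\,dz$. This is at most $1/s$ by \eqref{eq:psi}, and its integral over $\beta$ is at most $2\pi$. By \eqref{eq:k0}, $\int L_0\,d\beta\,\pi(d\sigma)$ is bounded by a constant.

Dropping the anchors increases the likelihood, and each term $-\log P_{\mathbf x,\theta}(y)$ is nonnegative. Therefore, uniformly in $\theta$,
\begin{equation}
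\label{eq:Lup}
L(\theta)\le L_0(\theta)\exp\big[-\{1-o(1)\}\,q\,\{H+D(\theta)\}\big].
\end{equation}
On a compact set of parameters with $\beta_1\beta_1^*>0$, the probabilities $P_{\mathbf x,\theta}(y)$ are bounded below. On the same set, the two anchors of a cluster are regular with probability $1-o(1)$. Hence, uniformly on such a set,
\begin{equation}
\label{eq:Llow}
L(\theta)\ge\exp\big[-q\{H+D(\theta)+o(1)\}\big].
\end{equation}

Integrating \eqref{eq:Llow} over small neighbourhoods of $\theta^*$ shows that the normalizing constant $c(y)=\int L\,d\beta\,\pi(d\sigma)$ is at least $e^{-q\{H+o(1)\}}$. With \eqref{eq:Lup}, this gives
\begin{equation}
\label{eq:ldp}
\pi(\theta\in O\mid y)\le\exp\big[-q\{\textstyle\inf_OD-o(1)\}\big]
\end{equation}
for every fixed nonempty Borel set $O$. In particular, the identification statement of Theorem~\ref{thm:shape} gives $c_2>0$, independent of the prior, with
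\begin{equation}
\label{eq:cons}
\pi(|t-t^*|\ge\delta\mid y)\le e^{-c_2q}.
\end{equation}
Next apply \eqref{eq:Llow} near the parameter that Proposition~\ref{prop}(b) provides for an interior point of $J$. Since \eqref{eq:Lup} gives $c(y)\le e^{-q\{H-o(1)\}}$, we get
\begin{equation}
\label{eq:J}
\pi(\sigma\in J\mid y)\ge e^{-q\{0.1c_1+o(1)\}} .
\end{equation}

\medskip\noindent\textbf{Step 3: each block reveals $s$.}
There are $N\ge q/2$ clusters of the empty type. For such a cluster let $v_i^+$ and $v_i^-$ be the latent variables of its anchors, and put $d_i=v_i^+-v_i^-$. With sums and averages over these clusters, define
\[
s_u^2=1+\frac1N\sum u_i^2,\qquad s_v^2=\frac{2\sum(v_i^+-\bar v^+)^2}{\sum(d_i-\bar d)^2}.
\]
Then $s_u$ is a function of $u$, and $s_v$ is a function of $v/\|v\|$. Let $\mathcal M$ be the event that $s_u/s$ or $s_v/s$ lies outside $[e^{-\delta},e^\delta]$.

Consider the model with parameter $\theta$, without conditioning on $y$. There $s_u^2/s^2$ is a convex combination of $1$ and a $\chi^2_N/N$ variable, and $s_v^2/s^2$ is a ratio of two $\chi^2_{N-1}$ variables. Chernoff bounds for these three variables give $P_\theta(\mathcal M)\le e^{-c_3q}$ for all $\theta$ and all large $q$. The constant $c_3>0$ depends only on $\delta$.

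Given $\theta$, the event $\mathcal M$ is independent of the clusters set aside in Step 2. Therefore
\[
\pi(\mathcal M\mid y)=\frac1{c(y)}\int P_\theta(\mathcal M,\,Y=y)\,d\beta\,\pi(d\sigma)
\le\frac{e^{-c_3q}}{c(y)}\int L_0\,d\beta\,\pi(d\sigma)\le e^{-q\{c_3-\gamma H_0-o(1)\}} .
\]
Fix $\gamma$ so small that $c_3-\gamma H_0\ge\gamma c_0=c_1$. This choice does not depend on the prior or on $J$.

Call a state $(\beta,u,\tau,v)$ \emph{good} if $|t-t^*|\notin[\delta,3\delta]$ and each of $s_\beta/s$, $s_u/s$ and $s_v/s$ lies in $[e^{-\delta},e^\delta]$. By the last bound, \eqref{eq:ldp} and Proposition~\ref{prop}(a),(c),
\begin{equation}
\label{eq:bad}
\pi(\text{not good}\mid y)\le e^{-q\{0.9c_1-o(1)\}} .
\end{equation}
In a good state, the four numbers $\log s$, $\log s_\beta$, $\log s_u$ and $\log s_v$ are either all inside or all outside the interval $V=(t^*-2\delta,t^*+2\delta)$.

\medskip\noindent\textbf{Step 4: conclusion.}
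A partial update leaves one of these four numbers unchanged. So a transition between good states cannot carry $t$ into $V$.

The initial law in part (3) has density at most $1/\pi(\sigma\in J\mid y)$ with respect to the posterior. Invariant kernels preserve this bound. By \eqref{eq:J} and \eqref{eq:bad}, the probability that $t$ enters $V$ within $m$ updates is at most
\[
(m+1)\,e^{-q\{0.8c_1-o(1)\}} .
\]
On the other hand, $\pi(t\in V\mid y)\ge1-e^{-c_2q}$ by \eqref{eq:cons}. Since $n=O(q)$, part (3) holds for every small enough $c$.

For part (2), apply \eqref{eq:bottle} with $S=\{\log s_u\in V\}$ and $S'=\{t\in V\}$. The numerator is bounded by \eqref{eq:bad}. By \eqref{eq:cons}, \eqref{eq:J} and \eqref{eq:bad}, we have $\pi(S\mid y)\to1$ and $\pi(S^c\mid y)\ge e^{-q\{0.1c_1+o(1)\}}$. Hence $\gap(K^*)\le e^{-q\{0.8c_1-o(1)\}}$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
\label{app:general}

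All moments are posterior moments. The constants $C$ and $c$ depend only on $p$, $r$ and the prior. Condition (B4) forces $n\ge2$, so constants can be absorbed into powers of $\Lambda$. Put $N=n+p+q$. By (B3), $N\le2n+r$.

We use one external inequality \citep{kannan1995,bobkov1999}. There is a universal constant $C_0$ such that, for every random vector $v$ with a log-concave density and every bounded $C^1$ function $h$,
\begin{equation}
\label{eq:kls}
\Var h(v)\le C_0\,E\|v\|^2\;E\|\nabla h(v)\|^2 .
\end{equation}

\noindent\textbf{Step 1: moments given $\tau$.}
By (B3), $X$ has full column rank, and the kernel of $Z^T(I-P_X)Z$ consists of the vectors that are constant on each of the $r$ blocks. Let $u^\circ$ be obtained from $u$ by subtracting the block means $\bar u_j$.

Given $\tau$, the pair $(\eta,v)$ has density proportional to $e^{-Q/2}$ on the cone where $v$ has the signs prescribed by $y$, with
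\[
Q=\|v-W\eta\|^2+\sum_j\tau_j\|u_j\|^2 .
\]
On the closure of this cone, $\lambda_1\|W\eta\|^2\le\|v-W\eta\|^2\le Q$. Hence $\|v\|^2\le4Q/\lambda_1$, and $Q$ vanishes only at the origin. Also
\[
\lambda_2\|u^\circ\|^2\le\|(I-P_X)W\eta\|^2\le Q/\lambda_1 .
\]
Since $Q$ is homogeneous of degree two, polar coordinates show that $Q\sim\chi^2_N$ given $\tau$. Consequently
\begin{equation}
\label{eq:mom}
E(\|v\|^2\mid\tau)\le4N\Lambda,\qquad E(\|u^\circ\|^2\mid\tau)\le N\Lambda^2,\qquad E(Q^2\mid\tau)=N(N+2).
\end{equation}

\medskip\noindent\textbf{Step 2: the marginal of the variances.}
In this appendix put $\sigma_j=\tau_j^{-1/2}$ and $t_j=\log\sigma_j$. Let $m(t)$ be the likelihood integrated over $\beta$. The posterior density of $t$ is
\[
g(t)\propto m(t)\prod_j\exp(-2a_jt_j-b_j\tau_j).
\]
Given $\tau$, the block mean $\bar u_j$ keeps its prior law $N(0,1/(q_j\tau_j))$, because it can be absorbed into the intercept. Differentiating under the integral gives
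\begin{equation}
\label{eq:dm}
\partial_j\log m=-q_j+\tau_jE(\|u_j\|^2\mid\tau)=-(q_j-1)+\tau_jE(\|u_j^\circ\|^2\mid\tau).
\end{equation}
The first form gives $|\partial_j\log m|\le N$. The covariance of $u_j$ given all other variables is $(Z_j^TZ_j+\tau_jI)^{-1}$, and $\tr Z_j^TZ_j=n$. So the first form also gives
\begin{equation}
\label{eq:dmlow}
\partial_j\log m\ge-q_j+\tau_j\tr(Z_j^TZ_j+\tau_jI)^{-1}\ge-n\sigma_j^2 .
\end{equation}
Combining \eqref{eq:mom}, \eqref{eq:dm} and \eqref{eq:dmlow},
\begin{equation}
\label{eq:dg}
-n\sigma_j^2-2a_j+2b_j\tau_j\ \le\ \partial_j\log g\ \le\ -(q_j-1+2a_j)+\tau_j(2b_j+N\Lambda^2).
\end{equation}

We now verify the hypotheses of Lemma~\ref{lem:poinc}, after a translation. Since $q_j$ is an integer, (B2) bounds $q_j-1+2a_j$ below by a positive constant depending only on $a_j$. By (B1), there is thus $c\in(0,1]$ with the following properties. The left side of \eqref{eq:dg} is at least $c$ when $\sigma_j^2\le c/n$ in the case $b_j=0$, and when $\sigma_j^2\le c/\sqrt n$ in the case $b_j>0$. The right side is at most $-c$ when $t_j\ge C\log\Lambda$.

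Let $t_j^0$ lie $2r/c$ below the value of $t_j$ at the lower threshold. Put $B=t^0+[0,\ell]^r$, where $\ell=C\log\Lambda$ with $C$ large enough. Then hypothesis (i) holds, and
\begin{equation}
\label{eq:corner}
ne^{2t_j^0}+b_je^{-2t_j^0}\le C\sqrt n .
\end{equation}
Hypothesis (ii) holds with $G=Cn$, by \eqref{eq:corner} and the bound $|\partial_j\log m|\le N$.

For (iii), write $m$ as an integral over $\beta$ and the standardized effects $u_j/\sigma_j$. Multiplying $\beta$ and all the $\sigma_j$ by $e^{-\rho}$ multiplies every linear predictor by $e^{-\rho}$. For $\rho\ge0$ and all real $z$ we have $\Phi(e^{-\rho}z)\ge\Phi(z)/2$. Therefore
\[
m(t-\rho\one)\ge2^{-n}e^{-p\rho}\,m(t).
\]
Let $t\in B$ and $0\le\rho\le\ell$, and let $t'$ be the coordinatewise maximum of $t-\rho\one$ and $t^0$. Integrating \eqref{eq:dmlow} and using \eqref{eq:corner} gives $m(t')\ge e^{-C\sqrt n}m(t-\rho\one)$. The prior factor at $t'$ is at least $e^{-C\ell-C\sqrt n}$ times the prior factor at $t$. So (iii) holds with $R=2^ne^{C\sqrt n}\Lambda^C$.

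Lemma~\ref{lem:poinc} now gives, for every bounded $C^1$ function $h$,
\begin{equation}
\label{eq:PI}
\Var h(t)\le2^ne^{C\sqrt n}\Lambda^C\,E\|\nabla h(t)\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the gap.}
It suffices to take bounded $f=f(\eta)$ in \eqref{eq:gap}. The treatment of $v$ below parallels the analysis of the proximal sampler under a Poincar\'e inequality \citep{chen2022}.

Fix $\tau$ and put $h_1(v)=E(f\mid v,\tau)$. Then $\nabla h_1=\Cov(f,W\eta\mid v,\tau)$. The conditional covariance of $W\eta$ is $W\Sigma^{-1}W^T\preceq I$, so $\|\nabla h_1\|^2\le\Var(f\mid v,\tau)$. The law of $v$ given $\tau$ is log-concave. By \eqref{eq:kls}, \eqref{eq:mom} and the law of total variance,
\begin{equation}
\label{eq:v}
E\Var(f\mid\tau)\le(1+4C_0N\Lambda)\,E\Var(f\mid v,\tau).
\end{equation}
Next put $h_2(t)=E(f\mid\tau)$. Then $\partial_jh_2=\Cov(f,\tau_j\|u_j\|^2\mid\tau)$, so $\|\nabla h_2\|^2\le E(Q^2\mid\tau)\Var(f\mid\tau)$. By \eqref{eq:mom} and \eqref{eq:PI},
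\[
\Var f=E\Var(f\mid\tau)+\Var h_2\le\big\{1+N(N+2)2^ne^{C\sqrt n}\Lambda^C\big\}E\Var(f\mid\tau).
\]
Together with \eqref{eq:v} and \eqref{eq:gap}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:worst}}
\label{app:worst}

Let $q=\lceil n/\log n\rceil$. Cluster $i$ contains two observations at a common covariate value $x_i$, with responses $0$ and $1$. Take $x_1=n^2$, and $x_i=0$ for $i\ge2$. Cluster $q$ also contains
\begin{itemize}
\item $M$ observations with $(x,y)=(1,1)$ and $M$ observations with $(x,y)=(-1,0)$;
\item $k\in\{1,2\}$ observations with $(x,y)=(1,0)$.
\end{itemize}
Here $M$ and $k$ are determined by $2q+2M+k=n$, so $2M=n-o(n)$. Cluster $q$ is doubly mixed. For large $n$, Lemma~\ref{lem:cond} gives the stated conditions and $\Lambda\le n^6$.

With $\alpha_i=\beta_0+u_i$, the likelihood given $\eta$ is
\begin{equation}
\label{eq:lik}
\prod_{i=1}^q\psi(\alpha_i+\beta_1x_i)\;\{\Phi(\beta_1+\alpha_q)\Phi(\beta_1-\alpha_q)\}^M\,\Phi(-\beta_1-\alpha_q)^k .
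\end{equation}
Let $\mu$ be the unnormalized posterior, the product of \eqref{eq:lik}, the normal density of $u$, and the prior. Put
\[
\delta=1/\log n,\qquad s_0=n^{3/2}\delta/4,\qquad S=\{|\beta_1|>\delta\},\qquad S'=\{s>s_0\}.
\]

\noindent\textbf{Upper bounds.}
By log-concavity, $\Phi(\beta_1+\alpha_q)\Phi(\beta_1-\alpha_q)\le\Phi(\beta_1)^2$. Integrate out $u$ using \eqref{eq:psi}, keep the exponential factors of clusters $1$ and $2$, and then integrate out $\beta_0$. The density of $\mu$ with respect to $d\beta_1\,\pi(d\sigma)$ is at most
\[
\sqrt\pi\,\Phi(\beta_1)^{2M}s^{1-q}\exp\{-n^4\beta_1^2/(4s^2)\}.
\]
If $s\le s_0$, the integral of the exponential factor over $|\beta_1|>\delta$ is at most $2\sqrt\pi\,s\,e^{-4n}$. By \eqref{eq:k0}, $\mu(S\setminus S')=O(e^{-4n})$.

On $S'\setminus S$ we have $\Phi(\beta_1)^{2M}\le2^{-n+o(n)}$ and
\[
s^{1-q}\le s^{-k_0}s_0^{k_0+1-q}=s^{-k_0}e^{-3n/2+o(n)} .
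\]
Since $4>3/2+\log2$, the two bounds give
\begin{equation}
\label{eq:sym}
\mu(S\triangle S')\le2^{-n}e^{-3n/2+o(n)} .
\end{equation}

\noindent\textbf{Lower bounds.}
Consider the subset of $S$ on which
\[
\frac{\sigma}{n^{3/2}\log n}\in[1,2],\quad\beta_0\in[0,1],\quad\beta_1-\log\log n\in[0,1],\quad|\alpha_i+\beta_1x_i|\le1\ \text{ for all }i .
\]
There \eqref{eq:lik} is $e^{-o(n)}$, and $\|u\|^2/\sigma^2=o(n)$. The normal density of $u$ is therefore $\sigma^{-q}e^{-o(n)}=e^{-3n/2+o(n)}$. The remaining volume and prior factors are $e^{o(n)}$. Hence $\mu(S)\ge e^{-3n/2-o(n)}$.

Now consider the subset of $S^c$ on which
\[
\sigma\in[1,2],\quad\beta_0,u_q\in[0,\delta],\quad\beta_1\in[0,n^{-2}],\quad|u_i|\le1\ \text{ for }i<q .
\]
There the middle factor of \eqref{eq:lik} is at least $\Phi(-2\delta)^{2M}=2^{-n+o(n)}$, and everything else contributes $e^{o(n)}$. Hence $\mu(S^c)\ge2^{-n-o(n)}\ge e^{-3n/2}$ for large $n$.

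One of $S$ and $S^c$ has posterior probability at least $1/2$. By \eqref{eq:bottle} and \eqref{eq:sym},
\[
\gap(K^*)\le\frac{2\,\mu(S\triangle S')}{\min\{\mu(S),\mu(S^c)\}}\le2^{-n+o(n)} .
\]
This proves the theorem. \qed

\end{document}
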